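# Asymptotic Widths of Heavy-Tailed Mean-CVaR Confidence Sequences: An Iterated Logarithm in the Moment Slack

Claude

*Autonomous unpublished manuscript*

***Abstract*—An anytime-valid confidence interval has to contain its target at all sample sizes at once. Agrawal, Juneja and Koolen built such intervals for a conic combination of mean and Conditional-Value-at-Risk (CVaR), from i.i.d. losses whose moment of order $1+\epsilon$ is at most a known $B$. We determine how far their asymptotic width can be improved when $0<\epsilon<1$. Call $s=B-\mathbb E|X|^{1+\epsilon}$ the slack of a distribution. For every continuous positive function $\ell$, we compute the infimal error probability of intervals whose endpoints are asymptotically within explicit multiples of $s^{1/(1+\epsilon)}(\ell(s)/n)^{\epsilon/(1+\epsilon)}$ of the truth whenever $s>0$. The formula shows that instance-optimal anytime-valid intervals do not exist, even up to a constant factor. At error $\delta$, any constant $\ell>\log(1/\delta)$ is attainable if coverage is required only at each fixed sample size, or if the width is required only at one slack. Anytime coverage together with a width guarantee at all slacks forces $\ell(s)>\log\log(B/s)$ for arbitrarily small $s$. The leading constant 1 is sharp, and we give an integral test for monotone $\ell$. The same formula determines the best limiting thresholds in the concentration inequalities behind the original intervals.**

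## I. Introduction

A learner observes independent losses $X_1,X_2,\ldots$ from an unknown distribution $\eta$, and after each one reports an interval for a performance metric of $\eta$. The intervals are *anytime-valid*, or form a *confidence sequence*, if with probability at least $1-\delta$ all of them contain the metric. The learner may then stop, or move to another arm of a bandit, whenever the data suggest it.

In finance and insurance the metric has to reflect rare large losses, and the variance may be infinite. Agrawal, Juneja and Koolen [1] therefore work with a conic combination of mean and CVaR, assuming only $\mathbb E|X|^{1+\epsilon}\le B$. Building on [2], [3], they bound two empirical KL-projection statistics, uniformly in $n$, by the thresholds $\log\delta^{-1}+2\log(n+1)+1$ and $\log\delta^{-1}+3\log(n+1)+1$ [1, Proposition 3]. Inverting these bounds gives their intervals.

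Such intervals adapt to the instance. A distribution that uses most of the moment budget leaves little room for unseen losses, and receives a narrow interval. Throughout, let $0<\epsilon<1$ and put
$$p=1+\epsilon,\qquad \gamma=\epsilon/p<1/2,\qquad s(\eta)=B-\mathbb E_\eta|X|^p .$$
At a finitely supported law with slack $s>0$, a fixed threshold $\beta$ places the endpoints at distance of order $s^{1/p}(\beta/n)^\gamma$ from the truth (Section V). We ask how small the quantity in place of $\beta$ can be made, by any method.

For the mean at a fixed sample size, the worst-case rate $(\log\delta^{-1}/n)^\gamma$ is known [4]. The confidence sequences of [5], [6] have this rate in $n$ up to logarithmic factors. They assume a bound on a central moment and allow martingale dependence. A union bound over geometric epochs, as in [7], costs $\log\log n$ in the threshold. For i.i.d. data, the Marcinkiewicz–Zygmund law and its quantitative forms [8], [9] suggest that no factor growing with $n$ is needed, but they do not identify the attainable constants.

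Instance-dependent lower bounds in terms of KL projections appear in [10], [11]. The latter shows that KL-based intervals for the mean are optimal when $\delta\to0$ and $n\to\infty$ jointly. Here $\delta$ is fixed. With finite variance and a suitable moment bound, a single confidence sequence attains the sharp iterated-logarithm width at every nondegenerate law [12]. We show that no such simultaneous optimality is possible for $\epsilon<1$.

Our main result concerns i.i.d. losses and continuous $\ell:(0,B]\to(0,\infty)$. Consider intervals that asymptotically achieve $\ell(s)$ in place of $\beta$ at every law with positive slack. The infimum of their error probabilities is exactly
$$R(\ell)=\sup_{k\ge1,\ B\ge s_1>\cdots>s_{k+1}\ge0}\left\{1-\prod_{i=1}^k\left(1-e^{-\ell(s_i)(1-s_{i+1}/s_i)^{-1/\epsilon}}\right)\right\}$$
(Theorems 1 and 5). For nonincreasing $\ell\ge3$, Theorem 3 gives
$$R(\ell)<1\quad\Longleftrightarrow\quad\int_0^B\frac{e^{-\ell(s)}}{\log\ell(s)}\,\frac{ds}{s}<\infty .$$
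Thus the $\log n$ terms of [1] can eventually be replaced by a term of order $\log\log(B/s)$, but not by a constant (Theorem 9). To our knowledge, the formula and this obstruction are new even for the mean.

**Roadmap:** Section II sets up the problem and proves the lower bound and the integral test. Section III describes the matching intervals, and Section IV proves their guarantees. Section V treats the thresholds of [1]. Section VI concludes.

## II. Problem setup and Lower bound

Fix $B>0$, $\pi\in(0,1)$, $\alpha_1>0$ and $\alpha_2\ge0$. Let $\mathcal L=\{\eta:\mathbb E_\eta|X|^p\le B\}$. Write $F_\eta$ for the distribution function of $\eta$, $m(\eta)$ for its mean, and $\delta_y$ for the point mass at $y$. Constants $C$ depend only on $\epsilon,B,\pi,\alpha_1,\alpha_2$.

**Mean-CVaR:** The CVaR $c_\pi(\eta)$ is the average of the quantiles of $\eta$ over $(\pi,1)$. Equivalently [13],
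$$c_\pi(\eta)=\min_z\left\{z+\frac{\mathbb E_\eta(X-z)_+}{1-\pi}\right\},\tag{1}$$
with the minimum attained at the $\pi$-quantile. The metric is $o_\pi(\eta)=\alpha_1m(\eta)+\alpha_2c_\pi(\eta)$. Its sensitivities to the two tails are
$$a_-=\alpha_1,\qquad a_+=\alpha_1+\alpha_2/(1-\pi).$$

Let $\Phi(u)=\alpha_1u+\alpha_2(u-\pi)_+/(1-\pi)$. Then $o_\pi(\eta)=\int x\,d\Phi(F_\eta(x))$, so
$$o_\pi(\eta)-o_\pi(\kappa)=\int\big(\Phi(F_\kappa(x))-\Phi(F_\eta(x))\big)\,dx .$$
Suppose that $\eta\in\mathcal L$, that $\kappa$ is supported in $[-t,t]$, and that $t^p\ge B/\pi$. Put $T=\mathbb E_\eta[|X|;|X|>t]$ and $\Delta=\int_{-t}^t|F_\kappa-F_\eta|$. For $x<-t$ we have $F_\eta(x)\le\pi$, and the integrand equals $-a_-F_\eta(x)$. For $x>t$ it lies in $[0,a_+(1-F_\eta(x))]$. Hence
$$-a_-T-a_+\Delta\le o_\pi(\eta)-o_\pi(\kappa)\le a_+T+a_+\Delta.\tag{2}$$

**Errors and widths:** A *procedure* is a sequence of intervals $[L_n,U_n]$ determined by $X_1,\ldots,X_n$ and possibly an independent random seed. Its *anytime error* and *fixed-time error* are, respectively,
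$$\sup_{\eta\in\mathcal L}\mathbb P_\eta\big(\exists n:o_\pi(\eta)\notin[L_n,U_n]\big),\qquad \sup_{\eta\in\mathcal L}\sup_n\mathbb P_\eta\big(o_\pi(\eta)\notin[L_n,U_n]\big).$$

For $J\subset(0,B]$ and $\ell:J\to(0,\infty)$, write
$$w(s)=s^{1/p}\ell(s)^\gamma .$$
Let $s(\eta)\in J$. We say that $U$ *meets $\ell$ at $\eta$* if
$$\big[n^\gamma(U_n-o_\pi(\eta))-a_+w(s(\eta))\big]_+\to0$$
in $\mathbb P_\eta$-probability. For $L$ the definition uses $o_\pi(\eta)-L_n$ and $a_-$. A procedure *meets $\ell$ almost surely* at $\eta$ if both convergences are almost sure.

**Chains:** A *chain in $J$* is a sequence $s_1>\cdots>s_{k+1}\ge0$ with $k\ge1$ and $s_1,\ldots,s_k\in J$. Set
$$\lambda_i=\ell(s_i)\left(1-\frac{s_{i+1}}{s_i}\right)^{-1/\epsilon}=\left(\frac{w(s_i)^p}{s_i-s_{i+1}}\right)^{1/\epsilon}.\tag{3}$$
The *value* of the chain is $1-\prod_{i\le k}(1-e^{-\lambda_i})$. Let $R_J(\ell)$ be the supremum of these values, so that $R(\ell)=R_{(0,B]}(\ell)$.

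Step $i$ of a chain will spend $s_i-s_{i+1}$ of the moment budget on a rare atom that moves the metric just outside the interval. In the limit, $e^{-\lambda_i}$ is the probability that this atom has not yet been seen.

Call $\mathcal M\subset\mathcal L$ *stable* if each $\eta\in\mathcal M$ has an $r_0>0$ such that every law $(1-r)\eta+r\delta_y\in\mathcal L$ with $0<r<r_0$ lies in $\mathcal M$. The finitely supported laws in $\mathcal L$ form a stable class. So does any subset of $\mathcal L$ that is relatively open in total variation.

**Theorem 1 (Lower bound):** *Let $\mathcal M$ be stable, let every point of $J\subset(0,B]$ be the slack of a law in $\mathcal M$, and let $\ell:J\to(0,\infty)$ be arbitrary. Suppose that $U$ meets $\ell$ at every $\eta\in\mathcal M$ with $s(\eta)\in J$. Then*
$$\sup_{\eta\in\mathcal M}\mathbb P_\eta\big(\exists n:U_n<o_\pi(\eta)\big)\ge R_J(\ell),$$
$$\sup_{\eta\in\mathcal M}\sup_n\mathbb P_\eta\big(U_n<o_\pi(\eta)\big)\ge e^{-\inf_J\ell}.$$
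*The same holds for $L$ and the events $L_n>o_\pi(\eta)$.*

Hiding one atom is a classical device [14], [4], and the use of widely separated sample sizes is in the spirit of [15]. Here all the atoms must be paid for out of one moment budget.

**Lemma 2 (Rare atom):** *Let $\eta\in\mathcal L$, $0<d\le s(\eta)$ and $0<r<1$. Put $y=(d/r+\mathbb E_\eta|X|^p)^{1/p}$ and $\eta^\pm=(1-r)\eta+r\delta_{\pm y}$. Then $s(\eta^\pm)=s(\eta)-d$, $\mathrm{KL}(\eta,\eta^\pm)\le-\log(1-r)$, and*
$$\big|o_\pi(\eta^\pm)-o_\pi(\eta)\mp a_\pm d^{1/p}r^\gamma\big|\le Cr .$$

*Proof:* The slack is computed directly, and the KL bound follows from $\eta^\pm\ge(1-r)\eta$. By Markov's inequality, the $\pi$-quantiles of all laws in $\mathcal L$ lie in one bounded interval, to which we may restrict (1). Uniformly on that interval,
$$\mathbb E_{\eta^\pm}(X-z)_+-\mathbb E_\eta(X-z)_+=r(\pm y)_++O(r).$$
Also $m(\eta^\pm)-m(\eta)=\pm ry+O(r)$ and $ry=d^{1/p}r^\gamma+O(r)$. ∎

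*Proof of Theorem 1:* Fix a chain and $\xi>0$, and take $\eta_1\in\mathcal M$ with slack $s_1$. We choose times $0=n_0<n_1<\cdots<n_k$ one after another.

Given $\eta_i$ and a candidate $n_i$, let $r_i=(1+\xi)\lambda_i/n_i$. Let $\eta_{i+1}=\eta_i^+$ be the law from Lemma 2 with $r=r_i$ and $d=s_i-s_{i+1}$. It has slack $s_{i+1}$, and it belongs to $\mathcal M$ for large $n_i$. By (3), as $n_i\to\infty$,
$$n_i^\gamma\big(o_\pi(\eta_{i+1})-o_\pi(\eta_i)\big)\to(1+\xi)^\gamma a_+w(s_i).$$
So $o_\pi(\eta_{i+1})>o_\pi(\eta_i)$ for large $n_i$, and the event $A_i=\{U_{n_i}<o_\pi(\eta_{i+1})\}$ satisfies $\mathbb P_{\eta_i}(A_i)\to1$.

Let $V_i=A_1^c\cap\cdots\cap A_i^c$ and $v_i=\mathbb P_{\eta_{i+1}}(V_i)$, with $V_0$ the sure event. The event $V_{i-1}$ involves only $n_{i-1}$ samples, so
$$\mathbb P_{\eta_{i+1}}(V_{i-1})\le v_{i-1}+n_{i-1}r_i .$$
Since $\eta_{i+1}\ge(1-r_i)\eta_i$,
$$\mathbb P_{\eta_{i+1}}(V_{i-1}\cap A_i)\ge(1-r_i)^{n_i}\big(v_{i-1}-\mathbb P_{\eta_i}(A_i^c)\big).$$
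Subtracting, we can fix $n_i$ so large that
$$v_i\le v_{i-1}\big(1-e^{-(1+\xi)\lambda_i}\big)+\xi .$$
Hence $v_k\le\prod_i(1-e^{-(1+\xi)\lambda_i})+k\xi$. Each $A_i$ implies $U_{n_i}<o_\pi(\eta_{k+1})$. Letting $\xi\to0$ proves the first bound.

The second bound is the case $k=1$, $s_2=0$. For $L$, use $\eta_i^-$ and reverse the inequalities involving the metric. ∎

We next evaluate $R_J$ for monotone $\ell$.

**Theorem 3 (Integral test):** *Let $J=(\sigma,b]$ with $0\le\sigma<b\le B$, and let $\ell:J\to[3,\infty)$ be nonincreasing. Put*
$$Q=e^{-\ell(b)}+\int_\sigma^b\frac{e^{-\ell(s)}}{\log\ell(s)}\,\frac{ds}{s}.$$
*Then $1-e^{-c_\epsilon Q}\le R_J(\ell)\le1-e^{-5Q}$, where $c_\epsilon>0$ depends only on $\epsilon$.*

*Proof:* Use the coordinate $x=\log(b/s)$ and the nondecreasing function $f(x)=\ell(be^{-x})$. A step from $x$ of length $h\in(0,\infty]$ has $\lambda=f(x)(1-e^{-h})^{-1/\epsilon}$. Let $\Sigma$ be the supremum of $\sum_ie^{-\lambda_i}$ over chains. Since every $\lambda_i\ge3$,
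$$\Sigma\le-\log(1-R_J(\ell))\le1.06\,\Sigma .$$

A single step from $b$ to $0$ gives $\Sigma\ge e^{-\ell(b)}$. Next take $x_1=0$ and $x_{i+1}=x_i+\log f(x_i)$, for as long as $x_i<\log(b/\sigma)$. These steps cover the whole range, and
$$\lambda_i=f(x_i)\big(1-1/f(x_i)\big)^{-1/\epsilon}\le f(x_i)+C_\epsilon .$$
Step $i$ accounts for at most $e^{-f(x_i)}$ of the integral in $Q$. Thus $\Sigma\ge c_\epsilon Q$.

For the converse, fix a chain and an integer $j\ge\lfloor\ell(b)\rfloor$. Let $z_j$ be the length of the interval $\{x:j\le f(x)<j+1\}$. A step of length $h$ starting there has $\lambda\ge j+j/(e^h-1)$, because $1/\epsilon>1$. Moreover,
$$\exp\big(-j/(e^h-1)\big)\le h/\log j .$$
This is trivial for $h\ge\log j$. For smaller $h$ the left side is at most $(e^h-1)/j$, and the claim follows by convexity.

The steps starting in this interval, apart from the last, have total length at most $z_j$. Therefore
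$$\Sigma\le\sum_{j\ge\lfloor\ell(b)\rfloor}e^{-j}\left(1+\frac{z_j}{\log j}\right)\le\max\left\{\frac{e^2}{e-1},\frac{e\log4}{\log3}\right\}Q\le4.31\,Q .\qquad∎$$

For example, write $u=\log(B/s)$ and take $\ell=\log u+\log\log u+c\log\log\log u$ on $J=(0,b]$ with $b$ small. Then $R_J(\ell)<1$ exactly when $c>0$. A union bound over dyadic values of the slack would require $c>1$.

**Corollary 4 (Iterated logarithm in the slack):** *Let a procedure have anytime error less than 1. Let $\mathcal M$ be a stable class containing a law of positive slack. Then $\mathcal M$ contains laws of arbitrarily small positive slack at which $U$ fails to meet $\ell(s)=\log\log(B/s)$. The same holds for $L$.*

*Proof:* For small $b$, every point of $J=(0,b]$ is a slack in $\mathcal M$, by Lemma 2. Also $\ell\ge3$ on $J$ and $Q=\infty$, so $R_J(\ell)=1$. Apply Theorem 1. ∎

In particular, these laws can be taken finitely supported. Such laws also occur in every total-variation neighbourhood of any law with positive slack.

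## III. The intervals

Let $\hat\eta_n$ be the empirical distribution, $F_n$ its distribution function, and $\hat s_n=B-n^{-1}\sum_{i\le n}|X_i|^p$. For a large parameter $H$, define
$$t_n=\tau_j:=e^{-H}2^{j/p}\qquad\text{for }2^j\le n<2^{j+1}.$$
The sample is *quiet* at time $n$ if $\max_{i\le n}|X_i|\le t_n$.

A *component* is specified by $\ell$, a compact subset $J_0$ of its domain, the parameter $H$, and a starting time $N$ with $t_N^p\ge B/\pi$. It is *active* at time $n$ if $n\ge N$, $\hat s_n\in J_0$, and the sample is quiet. It then reports
$$\big[o_\pi(\hat\eta_n)-a_-\rho_n,\ o_\pi(\hat\eta_n)+a_+\rho_n\big],\qquad\rho_n=\big(w(\hat s_n)-1/H\big)n^{-\gamma}.\tag{4}$$
Otherwise it reports the real line. We always take $H$ large enough that $\rho_n>0$.

The full procedure intersects countably many components, whose sets $J_0$ cover $(0,B]$. To obtain bounded intervals before any component is active, one can also intersect with the intervals of [1], run at an arbitrarily small error.

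## IV. Theoretical guarantees

**Theorem 5 (Matching upper bound):** *Let $\ell:(0,B]\to(0,\infty)$ be continuous and let $\xi>0$.*

*(a) Some procedure meets $\ell$ almost surely at every law with positive slack and has anytime error at most $R(\ell)+\xi$.*

*(b) Some procedure meets $\ell$ almost surely at every law with positive slack and has fixed-time error at most $e^{-\inf\ell}+\xi$.*

*(c) For each $s^*\in(0,B]$, some procedure meets $\ell$ almost surely at every law with slack $s^*$ and has anytime error at most $e^{-\ell(s^*)}+\xi$.*

By Theorem 1, all three bounds are sharp up to $\xi$, even for one-sided intervals.

Part (c) and Corollary 4 rule out instance optimality. Given any procedure with anytime error $\delta<1$, there are laws with arbitrarily small slack at which it fails to meet $\log\log(B/s)$. At each such law, another procedure with anytime error at most $\delta$ meets $\log(2/\delta)$. The ratio of the corresponding widths is unbounded. The next corollary shows that the leading constant in Corollary 4 is correct.

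**Corollary 6:** *Let $\delta\in(0,1)$ and $u=e+\log(B/s)$. Some procedure with anytime error at most $\delta$ meets*
$$\ell(s)=\log(10/\delta)+\log u+2\log\log u$$
*almost surely at every law with positive slack.*

*Proof:* Here $Q\le(1+e^{-1})\delta/10$, so $R(\ell)\le5Q<\delta$. Apply Theorem 5(a). ∎

The proof of Theorem 5 first shows that errors caused by observed losses are negligible. It then shows that the errors caused by unseen losses, under any law in $\mathcal L$, are dominated by a chain.

Fix $\eta\in\mathcal L$. For $W\subset(0,\infty)$ and $q\in\{0,1,p\}$, write
$$M_q(W)=\mathbb E_\eta\big[|X|^q;|X|\in W\big],\qquad S(t)=B-M_p((0,t]).$$
We will use Hölder's inequality in the form
$$\big(nM_0(W)\big)^\epsilon M_p(W)\ge\big(n^\gamma M_1(W)\big)^p,\tag{5}$$
and the tail bound
$$n^\gamma M_1\big((Hn^{1/p},\infty)\big)\le BH^{-\epsilon}.\tag{6}$$

The next lemma follows the classical truncation proof of the Marcinkiewicz–Zygmund law; see [8], [9] for related inequalities.

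**Lemma 7:** *Let $G_H$ be the event that, at every quiet time $n$,*
$$|\hat s_n-S(t_n)|\le1/H\quad\text{and}\quad\int_{-t_n}^{t_n}|F_n-F_\eta|\le n^{-\gamma}/H .$$
*Then $\sup_{\eta\in\mathcal L}\mathbb P_\eta(G_H^c)\to0$ as $H\to\infty$.*

*Proof:* At a quiet time in the $j$-th dyadic block, $B-\hat s_n$ is the average of the variables $|X_i|^p\mathbf 1\{|X_i|\le\tau_j\}$. By Kolmogorov's maximal inequality, the first condition fails with probability at most
$$H^2\sum_{j\ge0}2^{1-j}\,\mathbb E\big[|X|^{2p};|X|\le\tau_j\big]\le4BH^2e^{-pH}.$$

For the second condition, let $\bar F(x)=\mathbb P(|X|\ge x)$ and
$$Y_j=\int_{-\tau_j}^{\tau_j}\max_{n\le2^{j+1}}n|F_n(x)-F_\eta(x)|\,dx .$$
Note that $F_\eta(x)(1-F_\eta(x))\le\bar F(|x|)$. The inequalities of Minkowski, Doob and Cauchy–Schwarz give
$$\mathbb EY_j^2\le32\cdot2^j\left(\int_0^{\tau_j}\sqrt{\bar F}\right)^2\le C2^j\tau_j^{1-p/2}\int_0^{\tau_j}x^{p/2}\bar F(x)\,dx .$$
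A failure in block $j$ requires $Y_j>2^{j/p}/H$. Since $p<2$, we have $\sum_{j:\tau_j\ge x}\tau_j^{p/2-1}\le Cx^{p/2-1}$. The total failure probability is therefore at most
$$CH^2e^{-(2-p)H}\sum_j\tau_j^{p/2-1}\int_0^{\tau_j}x^{p/2}\bar F(x)\,dx\le CH^2e^{-(2-p)H}\int_0^\infty x^{p-1}\bar F(x)\,dx .$$
The last integral is at most $B/p$. ∎

By the Borel–Cantelli lemma, $\max_{i\le n}|X_i|=o(n^{1/p})$ almost surely. So for every $H$ the sample is eventually quiet. Also
$$n^\gamma M_1((t_n,\infty))\le n^\gamma t_n^{-\epsilon}M_p((t_n,\infty))\to0 .$$
Applying (2) on $G_H$ and then letting $H\to\infty$ gives
$$n^\gamma\big(o_\pi(\hat\eta_n)-o_\pi(\eta)\big)\to0\quad\text{almost surely}.\tag{7}$$
Finally, $\hat s_n\to s(\eta)$ almost surely. For continuous $\ell$, a component therefore meets $\ell$ almost surely whenever $s(\eta)$ is interior to $J_0$. Here and below, topological terms are relative to $(0,B]$.

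**Proposition 8:** *Let $\ell$ be continuous on an open set $J\subset(0,B]$, and let $J_0\subset J$ be compact. As $H\to\infty$, the component has anytime error at most $R_J(\ell)+o(1)$, uniformly in the starting time $N$.*

*Proof:* Choose a compact neighbourhood $J_1\subset J$ of $J_0$, and put $w_0=\min_{J_1}w>0$. Take $H$ so large that every point of $[0,B]$ within $2/H$ of $J_0$ lies in $J_1$. All $o(1)$ terms refer to $H\to\infty$ and are uniform in $\eta$ and in time.

*Step 1: Reduction to a deterministic set of times.* Let $D$ consist of those $n\ge N$ for which some $s\in J_0$ satisfies
$$|s-S(t_n)|\le\frac1H,\qquad n^\gamma M_1((t_n,\infty))\ge w(s)-\frac{1+a_+/a_-}{H}.$$
By (2) and (4), an error on $G_H$ can occur only at a quiet time in $D$. It remains to bound the probability that $D$ contains a quiet time. Since $w$ is uniformly continuous on $J_1$,
$$n^\gamma M_1((t_n,\infty))\ge(1-o(1))\,w(S(t_n))\qquad(n\in D).\tag{8}$$
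Split $D$ into $D_1$, where $nM_0((t_n,\infty))>H$, and the remainder $D_2$.

*Step 2: The times in $D_1$.* For each dyadic block $j$ that meets $D_1$, let $n$ be its first element in $D_1$, and put $x_j=nM_0((\tau_j,\infty))>H$. A sample that is quiet later in the block is also quiet at $n$. The block thus contributes probability at most $e^{-x_j}$.

Let $W_j=(\tau_j,H2^{(j+1)/p}]$. By (6) and (8), $n^\gamma M_1(W_j)\ge w_0/2$. Then (5) gives $x_j^{-\epsilon}\le(2/w_0)^pM_p(W_j)$. As $x^\epsilon e^{-x}$ decreases for $x\ge1$,
$$\sum_je^{-x_j}\le H^\epsilon e^{-H}(2/w_0)^p\sum_jM_p(W_j).$$
Each point belongs to $O(H)$ of the sets $W_j$, so the last sum is $O(HB)$. Hence $D_1$ contributes $o(1)$.

*Step 3: The times in $D_2$ produce a chain.* Assume that $D_2$ is nonempty. For $n\in D_2$, the interval $W=(t_n,H^{-2}n^{1/p}]$ has $M_0(W)\le H/n$. Thus
$$n^\gamma M_1(W)\le1/H,\qquad M_p(W)\le1/H.\tag{9}$$
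Set $n_0=0$ and $n_1=\min D_2$. Let $n_{i+1}$ be the first element of $D_2$ that is at least $H^{3p}n_i$, for as long as one exists. Define
$$I_i=\big(H^{-2}n_i^{1/p},Hn_i^{1/p}\big],\qquad s_i=S\big(H^{-2}n_i^{1/p}\big).$$
If the sequence ends at $n_k$, put $s_{k+1}=0$.

By (9), $s_i$ is within $1/H$ of $S(t_{n_i})$, so $s_i\in J_1$. Combining (6), (8) and (9),
$$n_i^\gamma M_1(I_i)\ge(1-o(1))\,w(s_i).$$
Each $I_i$ lies to the left of $I_{i+1}$, so $s_i-s_{i+1}\ge M_p(I_i)>0$. For a final step this follows from $\mathbb E|X|^p\le B$. Every finite initial segment of $(s_i)$ is therefore a chain in $J$. By (3) and (5),
$$n_iM_0(I_i)\ge(1-o(1))\lambda_i,\qquad\sum_i\lambda_i^{-\epsilon}\le B/w_0^p.\tag{10}$$

*Step 4: The probability of a quiet time in $D_2$.* Every $n\in D_2$ lies in some $[n_i,H^{3p}n_i)$. For large $H$,
$$t_n\le e^{-H}H^3n_i^{1/p}\le H^{-2}n_i^{1/p}.$$
So quietness at $n$ implies the event
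$$E_i=\{|X_j|\notin I_i\text{ for all }n_{i-1}<j\le n_i\}.$$
These events are independent. Since $n_{i-1}\le H^{-3p}n_i$, (10) gives $\mathbb P(E_i)\le e^{-(1-\zeta)\lambda_i}$ for a common $\zeta=o(1)$. For $0\le\zeta\le1/2$,
$$e^{-(1-\zeta)\lambda}-e^{-\lambda}\le\zeta\lambda e^{-\lambda/2}\le C\zeta\lambda^{-\epsilon}.$$
Using (10) again,
$$\mathbb P\Big(\bigcup_iE_i\Big)\le1-\prod_i(1-e^{-\lambda_i})+C\zeta B/w_0^p\le R_J(\ell)+o(1).$$
Adding the bounds from Lemma 7 and Step 2 completes the proof. ∎

*Proof of Theorem 5:* (a) If $R(\ell)=1$, the single point $o_\pi(\hat\eta_n)$ suffices, by (7). So assume $R(\ell)<1$.

We claim that $R_{(0,b)}(\ell)\to0$ as $b\to0$. Otherwise there is $c>0$ such that every $(0,b)$ contains a chain of value greater than $c$. By continuity, its last element can be taken positive. We can then find another such chain below it, and so on. Joining $j$ of them gives $R(\ell)\ge1-(1-c)^j$ for every $j$, a contradiction.

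Choose $B/2\ge b_1>b_2>\cdots\to0$ with $R_{(0,2b_k)}(\ell)\le\xi2^{-k-2}$. By Proposition 8, there is a component with $J_0=[b_1/2,B]$ and error at most $R(\ell)+\xi/2$. For each $k\ge1$, there is also one with $J_0=[b_{k+1}/2,b_k]$ and error at most $\xi2^{-k-1}$. The interiors of these sets cover $(0,B]$. The intersection of the components has the required properties.

(b) For any component and $n\in D$, apply (5) and (8) with $W=(t_n,\infty)$. Since $M_p(W)\le S(t_n)$,
$$nM_0(W)\ge(1-o(1))\,\ell(S(t_n)).$$
So the probability of quietness at $n$ is at most $e^{-\inf\ell}+o(1)$.

Intersect components $k=1,2,\ldots$ whose sets $J_0$ have interiors covering $(0,B]$. Take $H_k$ so large that this $o(1)$ is at most $\xi/2$ and $\mathbb P(G_{H_k}^c)\le\xi2^{-k-1}$. At a fixed $n$, the quietness events of the components are nested. Their union over the components with $n\in D$ therefore has probability at most $e^{-\inf\ell}+\xi/2$. This proves (b).

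(c) Let $J=(s^*-h,s^*+h)\cap(0,B]$ with $h<s^*$. The last step of any chain in $J$ has $e^{-\lambda_k}\le e^{-\inf_J\ell}$. By (3) and $e^{-\lambda}\le\lambda^{-\epsilon}$, the other steps contribute at most $2h/\inf_Jw^p$ in total. Hence $R_J(\ell)\le e^{-\ell(s^*)}+\xi/2$ for small $h$. Apply Proposition 8 with $J_0\subset J$ a compact neighbourhood of $s^*$. ∎

## V. Thresholds for the KL projections

The two statistics in [1, Proposition 3] are
$$Z_n^-=n\,\mathrm{KL}_{\inf}(\hat\eta_n,o_\pi(\eta)),\qquad Z_n^+=n\,\widetilde{\mathrm{KL}}_{\inf}(\hat\eta_n,o_\pi(\eta)).$$
Here $\mathrm{KL}_{\inf}(\nu,x)$ is the infimum of $\mathrm{KL}(\nu,\kappa)$ over $\kappa\in\mathcal L$ with $o_\pi(\kappa)\le x$. The functional $\widetilde{\mathrm{KL}}_{\inf}$ uses the constraint $o_\pi(\kappa)\ge x$ instead. We allow thresholds $\beta_n\in(0,\infty]$ that depend on $X_1,\ldots,X_n$.

**Theorem 9 (Limiting thresholds):** *Let $\ell:(0,B]\to(0,\infty)$ be continuous.*

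*(a) For each $\xi>0$ there are thresholds such that*
$$\sup_{\eta\in\mathcal L}\mathbb P_\eta\big(\exists n:\max\{Z_n^-,Z_n^+\}>\beta_n\big)\le R(\ell)+\xi ,$$
*and, under every law with positive slack, almost surely $\beta_n=\ell(\hat s_n)$ for all large $n$.*

*(b) Suppose that $\beta_n\to\ell(s(\eta))$ in probability under every finitely supported $\eta$ with positive slack. Then, for each sign,*
$$\sup_{\eta\in\mathcal L}\mathbb P_\eta\big(\exists n:Z_n^\pm>\beta_n\big)\ge R(\ell).$$

*Proof:* (a) The case $R(\ell)=1$ is trivial. Otherwise take the components from Theorem 5(a). Set $\beta_n=\ell(\hat s_n)$ when some component is active, and $\beta_n=\infty$ otherwise.

When a component is active, $\hat\eta_n\in\mathcal L$. Apply Lemma 2 to $\hat\eta_n$, with $d=\hat s_n$ and $r=1-e^{-\beta_n/n}$. This gives $\kappa^\pm\in\mathcal L$ with $n\,\mathrm{KL}(\hat\eta_n,\kappa^\pm)\le\beta_n$ and
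$$o_\pi(\kappa^\pm)=o_\pi(\hat\eta_n)\pm a_\pm\big(w(\hat s_n)+o(1)\big)n^{-\gamma}.$$
The $o(1)$ term tends to zero as $n\to\infty$, uniformly over samples with $\hat s_n\in J_0$. Increase the component's starting time until this term is at most $1/H$ in absolute value. Then $[o_\pi(\kappa^-),o_\pi(\kappa^+)]$ contains the interval (4). Whenever (4) covers $o_\pi(\eta)$, the laws $\kappa^\pm$ are feasible for the two projections, and $Z_n^\pm\le\beta_n$.

(b) Let $\eta$ be finitely supported with positive slack. Choose $t$ with $t^p\ge B/\pi$ such that $[-t,t]$ contains the support. Fix $\beta>0$, and let $\kappa\in\mathcal L$ satisfy $n\,\mathrm{KL}(\hat\eta_n,\kappa)\le\beta$.

Data processing gives $\kappa(|X|>t)\le\beta/n$. By Pinsker's inequality, $\kappa$ is within $O(n^{-1/2})$ of $\hat\eta_n$ in total variation. Hence
$$\mathbb E_\kappa\big[|X|^p;|X|>t\big]\le\hat s_n+O(n^{-1/2}).$$
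Now apply (2) to $\kappa$ and $\hat\eta_n$, and use Hölder's inequality, (7) and $\gamma<1/2$. Almost surely, and uniformly over such $\kappa$,
$$\pm n^\gamma\big(o_\pi(\kappa)-o_\pi(\eta)\big)\le a_\pm s(\eta)^{1/p}\beta^\gamma+o(1).$$
Letting $\beta$ decrease to $\ell(s(\eta))$ shows that
$$U_n=\sup\{x:n\,\widetilde{\mathrm{KL}}_{\inf}(\hat\eta_n,x)\le\beta_n\},\qquad L_n=\inf\{x:n\,\mathrm{KL}_{\inf}(\hat\eta_n,x)\le\beta_n\}$$
meet $\ell$ at $\eta$. The event $U_n<o_\pi(\eta)$ implies $Z_n^+>\beta_n$, and $L_n>o_\pi(\eta)$ implies $Z_n^->\beta_n$. Apply Theorem 1 to the finitely supported laws. ∎

We can also apply Lemma 2, as in part (a), with the original thresholds of [1]. Together with (7), it shows that their upper endpoint satisfies
$$\liminf_n\,(n/\log n)^\gamma\big(U_n-o_\pi(\eta)\big)\ge3^\gamma a_+s(\eta)^{1/p}$$
almost surely when $s(\eta)>0$. Their lower endpoint satisfies the analogous bound with $2^\gamma a_-$. At every such law, those intervals are asymptotically wider than the ones in Corollary 6 by a factor of order at least $(\log n)^\gamma$.

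## VI. Conclusion

For i.i.d. losses with a known bound on the uncentred moment of order $1+\epsilon<2$, we found the infimal error probability of every asymptotic width given by a positive continuous function of the slack. At laws with positive slack, the thresholds of [1] need not grow with the sample size. Adapting to all slacks has an unavoidable cost of $\log\log(B/s)$, because successive rare losses can each consume most of the remaining moment budget.

Coverage in our results holds at all sample sizes, while the width guarantees are asymptotic. The components may take very long to become active, and practical intervals with the same limiting widths remain to be found. We have also not determined when the infimum $R(\ell)$ is attained.

## References

[1] S. Agrawal, S. Juneja, and W. M. Koolen, "Regret-minimization in risk-averse bandits," in *Indian Control Conference*, 2021.

[2] S. Agrawal, W. M. Koolen, and S. Juneja, "Optimal best-arm identification methods for tail-risk measures," arXiv:2008.07606, 2020.

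[3] S. Agrawal, S. Juneja, and W. M. Koolen, "Regret minimization in heavy-tailed bandits," arXiv:2102.03734, 2021.

[4] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, "Sub-Gaussian mean estimators," *The Annals of Statistics*, vol. 44, 2016.

[5] H. Wang and A. Ramdas, "Catoni-style confidence sequences for heavy-tailed mean estimation," arXiv:2202.01250, 2022.

[6] S. Bhatt, G. Fang, P. Li, and G. Samorodnitsky, "Catoni-style confidence sequences under infinite variance," arXiv:2208.03185, 2022.

[7] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform, nonparametric, nonasymptotic confidence sequences," *The Annals of Statistics*, vol. 49, 2021.

[8] J. Ruf and I. Waudby-Smith, "Concentration inequalities for strong laws and laws of the iterated logarithm," arXiv:2511.00175, 2025.

[9] J. Dedecker and F. Merlevède, "Behavior of the empirical Wasserstein distance in $\mathbb R^d$ under moment conditions," *Electronic Journal of Probability*, vol. 24, 2019.

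[10] S. Shekhar and A. Ramdas, "On the near-optimality of betting confidence sets for bounded means," arXiv:2310.01547, 2023.

[11] V. Deep, A. Bassamboo, and S. Juneja, "Asymptotic optimality theory of confidence intervals of the mean," arXiv:2501.19126, 2025.

[12] A. Ramdas and D. Martinez-Taboada, "Gaussian-efficient nonasymptotic confidence sets for unbounded means," arXiv:2610.42058, 2026.

[13] R. T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *Journal of Banking & Finance*, vol. 26, 2002.

[14] R. R. Bahadur and L. J. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," *The Annals of Mathematical Statistics*, vol. 27, 1956.

[15] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *The Annals of Mathematical Statistics*, vol. 35, 1964.
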